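# A Short Proof of Parallel Large Margin Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio (2013) proved that a $\gamma$-margin halfspace in $n$ dimensions can be PAC learned in parallel time $\tilde O(1/\gamma)+O(\log n)$ with $n\cdot\mathrm{poly}(1/\gamma)$ processors. We give a short, self-contained proof of their full theorem, including its dependence on the accuracy and confidence parameters and its use of finite precision.

The algorithm is a perceptron with undamped momentum. The margin forces its velocity to grow, and an energy inequality then forces down a potential that directly controls the true error. All arithmetic is exact. The proof needs no boosting, random projection, uniform convergence bound or convergence theorem from optimization.

**Keywords:** PAC learning, parallel learning algorithms, halfspace learning, perceptron, momentum

## 1. Introduction

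Let $\mathbf B_n$ be the Euclidean unit ball in $\mathbf R^n$. A *$\gamma$-margin halfspace* consists of a target $f(\mathbf x)=\mathrm{sign}(\mathbf w\cdot\mathbf x)$ with $\|\mathbf w\|=1$, together with a distribution $\mathcal D$ supported on the points $\mathbf x\in\mathbf B_n$ with $|\mathbf w\cdot\mathbf x|\ge\gamma$. A learner is given $\gamma,\varepsilon,\delta$ and independent examples $(\mathbf x,f(\mathbf x))$ with $\mathbf x\sim\mathcal D$. With probability at least $1-\delta$, it must produce a hypothesis $h$ whose *error* $\Pr_{\mathbf x\sim\mathcal D}[h(\mathbf x)\ne f(\mathbf x)]$ is at most $\varepsilon$.

The perceptron algorithm solves this problem with $O(1/\gamma^2)$ successive updates. The main theorem of Long and Servedio (2013, Theorem 1) is that $n\cdot\mathrm{poly}(1/\gamma,1/\varepsilon,\log(1/\delta))$ processors can solve it in time

$$O\Big(\big(\tfrac1\gamma\,\mathrm{polylog}\tfrac1\gamma+\log n\big)\log\tfrac1\varepsilon\;\mathrm{poly}\big(\log\log\tfrac1\varepsilon\big)+\log\log\tfrac1\delta\Big).\tag{1}$$

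**A motivating question: an elementary reason for the speedup?** The perceptron bound follows from comparing two estimates on the length of one vector (Novikoff, 1962). The proof of (1) takes thirteen lemmas and four appendices.

> **Main Question:** Can the full bound (1) be proved by an argument in the style of Novikoff's?

We use the same model as Long and Servedio, a randomized CRCW PRAM, and we likewise require a hypothesis that can be evaluated quickly in parallel. The word length is logarithmic in the processor bound. In one step a processor can do an arithmetic operation on words, draw a random word, or round an input coordinate to a word. No real arithmetic is assumed. Recall that $q$ words can be added in time $O(\log q)$. Their minimum can be located in time $O(1)$ with $q^2$ processors, by comparing all pairs and marking the losers (Shiloach and Vishkin, 1981).

### 1.1 Relevant Prior Results

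Table 1 compares the original proof with ours.

| Task | Long and Servedio (2013) | This paper |
|---|---|---|
| convergence | Nesterov's theorem for strongly convex functions | one energy inequality |
| true error | VC bounds | read off from the potential |
| dependence on $\varepsilon$ | parallel boosting by filtering | choice of batch size |
| dependence on $n$ | random projection | table of inner products |
| precision | error propagation, parallel square roots and division | exact one-word integers |
| dependence on $\delta$ | repeat and test | repeat and test |

Table 1: The ingredients of the two proofs.

Several accelerated perceptrons separate $m$ given points in $O(\sqrt{\log m}/\gamma)$ iterations (Soheili and Peña, 2012; Yu et al., 2014; Ji et al., 2021). The simplest analysis we know of adds the regret bounds of two online learners (Wang et al., 2022, building on Hanashiro and Abernethy, 2020). These results address only the first row of the table, since they concern a fixed sample and exact real exponentials. Moreover, summing over the sample with a binary tree in each iteration gives a time dependence of $\log^{3/2}(1/\varepsilon)$, which exceeds (1).

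Karmarkar et al. (2026) separate a sample in depth $\gamma^{-2/3}$, up to factors polylogarithmic in $1/\gamma$, the sample size and the dimension. Their exponent of $1/\gamma$ is better than that in (1), and better than ours. Their proof is much longer and uses ball acceleration and linear system solvers.

Most of our ingredients have been used before.

- The iteration is that of Nesterov (1983) with momentum coefficient $1$. For exact gradients, our energy inequality is standard for inertial methods (see, for example, Chambolle and Dossal, 2015). Sakabe (2026) studies Nesterov's method on objectives that, like ours, are unbounded below. Cotter et al. (2011) combine acceleration with mini-batches.
- Smoothing a maximum by log-sum-exp follows Nesterov (2005). Sampling perceptron updates by multiplicative weights appears in Clarkson et al. (2012), and reweighting examples by rejection appears in Freund (1995).
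- The closest work is that of Ji et al. (2021). They use duality to bound a smoothed margin from below in terms of a squared momentum. They also propose a kernel method that combines momentum with exponentially weighted sampling, but they analyze that method only with the momentum turned off.

### 1.2 Our Results

We answer the main question affirmatively, with a time bound slightly better than (1). Our contribution is a combination of three choices that makes the machinery in Table 1 unnecessary.

1. We remove all damping and apply Novikoff's lower bound to the *velocity*. No regularizer, minimizer or step-size schedule is needed.
2. We average the log-sum-exp potential over a *fresh random batch*, so that it controls the true error directly.
3. We choose the base of the exponential so that the required distribution can be sampled *exactly* by coin tosses.

The only nontrivial outside result we use is Hoeffding's inequality. We do not revisit Long and Servedio's separate lower bound for parallel boosting.

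## 2. An Algorithm Based on Undamped Momentum

We write $\log$ for the base-2 logarithm. After decreasing them by constant factors, we may assume that $\gamma,\varepsilon,\delta$ are powers of $1/2$ and are at most $1/4$.

**Theorem 1** *A $\gamma$-margin halfspace over $\mathbf B_n$ can be learned to error $\varepsilon$, with probability at least $1-\delta$, by $n\cdot\mathrm{poly}(1/\gamma,1/\varepsilon,\log(1/\delta))$ processors in parallel time*

$$O\Big(\tfrac1\gamma\log\tfrac1\gamma\,\sqrt{\log\tfrac1{\gamma\varepsilon}}+\log\tfrac n\varepsilon+\log\log\tfrac1\delta\Big).$$

This implies (1), because $\log\frac1{\gamma\varepsilon}\le\log\frac1\gamma\cdot\log\frac1\varepsilon$.

Set

$$k=2/\gamma,\qquad m=16k^2/\varepsilon,\qquad T=8k\big\lceil\sqrt{\log m}\,\big\rceil,$$

and let $N$ be the least power of two with $N\ge k\sqrt n$.

Let $\bar{\mathbf x}$ be $\mathbf x$ with each coordinate rounded toward zero to a multiple of $1/N$. Then $\|\bar{\mathbf x}\|\le\|\mathbf x\|$ and $\|\bar{\mathbf x}-\mathbf x\|\le1/k$. Let $\mathcal P$ be the distribution of $\mathbf a=f(\mathbf x)\bar{\mathbf x}$ for $\mathbf x\sim\mathcal D$. It has finite support, on which

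$$\|\mathbf a\|\le1\qquad\text{and}\qquad\mathbf w\cdot\mathbf a\ge\gamma-1/k=1/k.\tag{2}$$

Our hypothesis will have the form $h(\mathbf x)=\mathrm{sign}(\mathbf v\cdot\bar{\mathbf x})$. Its error is at most

$$\mathrm{err}(\mathbf v):=\Pr_{\mathbf a\sim\mathcal P}[\mathbf a\cdot\mathbf v\le0].$$

Section 2.1 finds a good $\mathbf v$ with probability $\Omega(\gamma^2)$. Section 2.2 implements that algorithm in parallel, and Section 2.3 raises the success probability. We will twice use the bound $(1-p)^j\le e^{-pj}\le1/(pj)$.

### 2.1 The Basic Algorithm

Fix $\beta\in[1/2,1]$, to be specified in Section 2.2. A *batch* is a list $\mathbf a_1,\dots,\mathbf a_m$ of independent draws from $\mathcal P$. For $\mathbf z\in\mathbf R^n$, a draw from $\mathcal P_{\mathbf z}$ is made by taking a fresh batch and returning $\mathbf a_i$ with probability

$$p_i=\frac{e^{-\beta\,\mathbf a_i\cdot\mathbf z}}{\sum_{j=1}^m e^{-\beta\,\mathbf a_j\cdot\mathbf z}}.\tag{3}$$

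The algorithm maintains a position $\mathbf v_t$ and a velocity $\mathbf s_t$.

**Algorithm $A$:**

- Initialize $\mathbf v_0=\mathbf s_0=\mathbf 0$.
- For $t=0,\dots,T-1$:
  - Let $\mathbf z_t=\mathbf v_t+\mathbf s_t$, and let $\mathbf g_t$ be the average of $k$ independent draws from $\mathcal P_{\mathbf z_t}$.
  - Set $\mathbf s_{t+1}=\mathbf s_t+\mathbf g_t$ and $\mathbf v_{t+1}=\mathbf v_t+\mathbf s_{t+1}$.
- Output $\mathbf v_T$.

Each $\mathbf g_t$ satisfies (2), being an average of vectors that do. Hence in every execution

$$t/k\le\mathbf w\cdot\mathbf s_t\le\|\mathbf s_t\|\le t\qquad\text{and}\qquad\|\mathbf v_t\|\le1+\dots+t\le t^2.\tag{4}$$

The analysis uses the following potential, in which the expectation is over a batch:

$$\Phi(\mathbf v)=\mathbf E\Big[\frac1\beta\ln\sum_{i=1}^m e^{-\beta\,\mathbf a_i\cdot\mathbf v}\Big].$$

**Lemma 2** *Let $\boldsymbol\mu$ be the mean of $\mathcal P_{\mathbf z}$. For every $\mathbf d\in\mathbf R^n$,*

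$$0\le\Phi(\mathbf z+\mathbf d)-\Phi(\mathbf z)+\boldsymbol\mu\cdot\mathbf d\le\tfrac12\|\mathbf d\|^2.$$

**Proof:** Fix a batch and consider the function inside the expectation. Its gradient at $\mathbf z$ is $-\sum_ip_i\mathbf a_i$. At any point, its second derivative along $\mathbf d$ is $\beta$ times the variance of $\mathbf a_i\cdot\mathbf d$ under the weights (3) for that point. This lies in $[0,\|\mathbf d\|^2]$. Apply Taylor's theorem and average over the batch. ■

The next lemma is the heart of the proof. The total energy grows at most linearly in expectation, while (4) makes its kinetic part grow quadratically.

**Lemma 3** $\mathbf E[\Phi(\mathbf v_T)]\le-T^2/(4k^2)$.

**Proof:** Define the energy $H_t=\Phi(\mathbf v_t)+\frac12\|\mathbf s_t\|^2$. Condition on the rounds before round $t$, and let $\boldsymbol\mu$ be the mean of $\mathcal P_{\mathbf z_t}$. Since $\mathbf v_{t+1}=\mathbf z_t+\mathbf g_t$ and $\mathbf v_t=\mathbf z_t-\mathbf s_t$, the two halves of Lemma 2 give the first two lines below:

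$$\begin{aligned}
\Phi(\mathbf v_{t+1})-\Phi(\mathbf z_t)&\le-\boldsymbol\mu\cdot\mathbf g_t+\tfrac12\|\mathbf g_t\|^2,\\
\Phi(\mathbf z_t)-\Phi(\mathbf v_t)&\le-\boldsymbol\mu\cdot\mathbf s_t,\\
\tfrac12\|\mathbf s_{t+1}\|^2-\tfrac12\|\mathbf s_t\|^2&=\mathbf g_t\cdot\mathbf s_t+\tfrac12\|\mathbf g_t\|^2.
\end{aligned}$$

Adding them,

$$H_{t+1}-H_t\le(\mathbf g_t-\boldsymbol\mu)\cdot(\mathbf s_t+\mathbf g_t).$$

The vector $\mathbf g_t$ is the average of $k$ independent vectors with mean $\boldsymbol\mu$ and length at most $1$. So the right side has conditional expectation $\mathbf E\|\mathbf g_t-\boldsymbol\mu\|^2\le1/k$.

Write $\tau=T/k$. Since $H_0=(\ln m)/\beta\le2\ln m$, summing over $t$ gives $\mathbf E[H_T]\le2\ln m+\tau$. This is at most $\tau^2/4$, because $\tau\ge8\sqrt{\ln m}\ge8$. By (4) we have $\|\mathbf s_T\|\ge\tau$, and so $\mathbf E[\Phi(\mathbf v_T)]\le\tau^2/4-\tau^2/2=-\tau^2/4$. ■

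A batch contributes negatively to $\Phi$ only if all its members are classified correctly. This turns Lemma 3 into an error bound.

**Lemma 4** $\Pr[\mathrm{err}(\mathbf v_T)\le\varepsilon/2]\ge1/(8k^2)$.

**Proof:** Fix $\mathbf v$. The quantity averaged in $\Phi(\mathbf v)$ is at least $\max_i(-\mathbf a_i\cdot\mathbf v)$. This maximum is always at least $-\|\mathbf v\|$, and it is negative only when $\mathbf a_i\cdot\mathbf v>0$ for every $i$. Therefore

$$\Phi(\mathbf v)\ge-\|\mathbf v\|\,(1-\mathrm{err}(\mathbf v))^m\qquad\text{for every }\mathbf v.$$

Combining this with Lemma 3 and $\|\mathbf v_T\|\le T^2$, we get

$$\frac1{4k^2}\le\mathbf E\big[(1-\mathrm{err}(\mathbf v_T))^m\big]\le\Pr[\mathrm{err}(\mathbf v_T)\le\varepsilon/2]+(1-\varepsilon/2)^m.$$

The last term is at most $2/(\varepsilon m)=1/(8k^2)$. ■

### 2.2 The Finite Precision Algorithm

Let $M=kN^2$, so that $M\le4k^3n$. The coordinates of each example $\mathbf a$ are multiples of $1/N$. Hence the vectors $\mathbf g_t,\mathbf s_t,\mathbf v_t,\mathbf z_t$ computed by $A$ have coordinates that are multiples of $1/(kN)$, and their inner products with examples are multiples of $1/M$. By (4), these vectors all have length at most $T^2$. After scaling by $M$, every such coordinate and inner product is therefore an integer of absolute value at most $MT^2$, which fits in a word.

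It remains to handle the exponentials in (3). We choose $\beta$ so that

$$e^{-\beta/M}=1-\frac1{2M}.$$

Then $\beta\in[1/2,1]$, because $x\le-\ln(1-x)\le2x$ for $0\le x\le1/2$. The algorithm never computes $\beta$.

**Lemma 5** *Suppose the integers $M(\mathbf a_i\cdot\mathbf z_t)$ are given for a batch. There is a procedure, using $O(1)$ time and $n\cdot\mathrm{poly}(k,1/\varepsilon)$ processors, that fails with probability at most $1/(16k^3T)$. Conditioned on not failing, it returns an index with exactly the distribution (3) for $\mathbf z=\mathbf z_t$.*

**Proof:** Compute the integers

$$c_i=M(\mathbf a_i\cdot\mathbf z_t)-\min_jM(\mathbf a_j\cdot\mathbf z_t)\in[0,2MT^2].$$

A *trial* picks $i\in\{1,\dots,m\}$ uniformly and tosses $c_i$ coins, each showing heads with probability $1/(2M)$. It accepts $i$ if no coin shows heads. Since $m$ and $M$ are powers of two, these random choices can be made exactly. With one processor per coin and a concurrent write, a trial takes $O(1)$ time.

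Once picked, $i$ is accepted with probability $(1-\frac1{2M})^{c_i}=e^{-\beta c_i/M}$, which is proportional to $p_i$. Some $c_i$ equals $0$, so a trial accepts with probability at least $1/m$.

Run $J=16k^3Tm$ independent trials in parallel, and return the index from the lowest-numbered accepting trial. The procedure fails if none accepts, which has probability at most $(1-1/m)^J\le m/J$. It uses $O(m^2+JMT^2+J^2)$ processors, and in this expression only $M\le4k^3n$ depends on $n$. ■

**Lemma 6** *In time $O(\log n+T\log k)$, using $n\cdot\mathrm{poly}(k,1/\varepsilon)$ processors, one can compute a vector $\mathbf v$ such that $\Pr[\mathrm{err}(\mathbf v)\le\varepsilon/2]\ge1/(16k^2)$.*

**Proof:** Draw at the outset all $kT$ batches that $A$ will use. Tabulate the inner products of all pairs of these $kTm$ examples, in time $O(\log n)$.

Now run $A$, maintaining the coordinates of $\mathbf v_t$ and $\mathbf s_t$ and their inner products with every example $\mathbf a$. In round $t$, one addition gives each $\mathbf a\cdot\mathbf z_t$, and $k$ parallel calls to Lemma 5 make the $k$ draws. Each coordinate of $\mathbf g_t$ is then an average of $k$ stored numbers, and so is each $\mathbf a\cdot\mathbf g_t$. Thus all maintained values can be updated in time $O(\log k)$. If any call to Lemma 5 fails, output $\mathbf 0$.

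If each failure were instead replaced by an exact draw from (3), this process would be exactly $A$. Some call fails with probability at most $kT/(16k^3T)=1/(16k^2)$. Subtracting this from the bound of Lemma 4 completes the proof. ■

### 2.3 Application to Learning

We finish the proof of Theorem 1 by the usual method of repeating and testing (Haussler et al., 1991).

Run $R=16k^2\log(2/\delta)$ independent copies of the algorithm of Lemma 6 in parallel. The probability that no output has $\mathrm{err}(\mathbf v)\le\varepsilon/2$ is at most $e^{-R/(16k^2)}\le\delta/2$.

Next draw $V=\lceil8\log(4R/\delta)\rceil/\varepsilon^2$ fresh examples from $\mathcal P$. Estimate $\mathrm{err}(\mathbf v)$ for each output by the fraction of these examples with $\mathbf a\cdot\mathbf v\le0$, and select an output with the smallest estimate.

Hoeffding's (1963) inequality states that the average of $V$ independent $\{0,1\}$-valued variables differs from its mean by more than $\eta$ with probability at most $2e^{-2V\eta^2}$. Hence all $R$ estimates are accurate to within $\varepsilon/4$, except with probability at most $2Re^{-V\varepsilon^2/8}\le\delta/2$. So with probability at least $1-\delta$, the selected vector satisfies

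$$\mathrm{err}(\mathbf v)\le\varepsilon/2+2(\varepsilon/4)=\varepsilon.$$

The test uses $O(nRV)$ processors and $O(\log(nRV))$ time. In total we use $n\cdot\mathrm{poly}(1/\gamma,1/\varepsilon,\log(1/\delta))$ processors, and the time is

$$O\big(T\log k+\log(nRV)\big)=O\Big(\tfrac1\gamma\log\tfrac1\gamma\,\sqrt{\log\tfrac1{\gamma\varepsilon}}+\log\tfrac n\varepsilon+\log\log\tfrac1\delta\Big).$$

Finally, $n$ processors can evaluate $h(\mathbf x)=\mathrm{sign}(\mathbf v\cdot\bar{\mathbf x})$ in time $O(\log n)$. Theorem 1 follows. ■

## 3. Conclusion

The quadratic speedup over the perceptron comes from comparing two estimates. After $t$ rounds, the margin forces a kinetic energy of $\Omega(\gamma^2t^2)$, while the expected total energy is only $O(\log m+\gamma t)$. The expected potential must therefore be negative after $O(\sqrt{\log m}/\gamma)$ rounds.

We have not tried to minimize the polynomial in the processor bound. It would be interesting to know whether the exponent $2/3$ of Karmarkar et al. (2026) has a comparably short proof. Our argument does not address Long and Servedio's question of whether time polylogarithmic in both $n$ and $1/\gamma$ is achievable.
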